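# MERGING DIRECT SEARCHES IN HIGH DIMENSION: INDEPENDENT STARTS AND COMMON MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GLODS method of Custódio and Madeira runs several direct searches and merges them when they come within a comparison radius tied to the step size. We ask whether this still happens when the dimension $n$ is large. We consider opportunistic polling with step halving, all starting points being given at the outset.

Suppose that these points are independent and uniform modulo the initial step, and that steps are never expanded. Then, for every objective function and every polynomial budget, the probability that two searches are ever compared is exponentially small in $n$. This holds for coordinate and for random orthonormal polling. For the former, the statement survives multiplication of the radius by up to $\sqrt{n/12}$, and this threshold is asymptotically sharp. With step doubling, the probability still tends to zero on smooth strongly convex functions with fixed constants, under a bound on the initial data and, for coordinate polling, a sufficient decrease condition.

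A common mesh reverses the conclusion. On sparse and sufficiently weakly coupled functions, with coordinate polling, doubling and simple decrease, any number of searches started on a randomly shifted mesh reduce to one, with high probability, within $O(\log n)$ halvings below the mesh size. On the same functions, independent searches started within one initial step of the minimizer in each coordinate stay apart for $n^{\Omega(n)}$ halvings.

**Key words.** Global optimization, multistart strategies, direct-search methods, comparison radius, coalescence.

**AMS subject classifications.** 90C56, 90C26, 60K35.

## 1. Introduction.

We are concerned with the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega\subset\mathbb R^n,$$

where $\Omega$ is compact and only values of $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are available. Pure multistart wastes evaluations on this problem, because many local searches find the same minimizer. In GLODS [3], each stored point carries a comparison radius, proportional to its step size, and a search can be stopped when it comes within the radius of a point of another search.

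Two searches that converge to the same point get arbitrarily close. However, their radii shrink at the same time, so it is not clear that they will ever be compared. The analysis in [3] concerns stationarity, and the test problems there have at most ten variables. We ask whether merging takes place when $n$ is large, and what makes it happen.

The guarantees for Multilevel Single Linkage [9] describe a growing sample in a fixed dimension. Jaiswal and Larson [7] stop a local run when it comes near an earlier one, using a fixed distance that has to be chosen according to the separation of the stationary points. Žilinskas et al. [13] propose a gradient-based rule for the early termination of descents, intended for high dimension. Closest in spirit to our negative results is the work of Jägersküpper [6], who bounds, for any objective, the speed at which isotropic sampling can approach a fixed point. We know of no earlier bound, in either direction, on the probability that searches merge under a radius proportional to the step size.

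We obtain three groups of results.

- With independent uniform starts and no step expansion, GLODS coincides with pure multistart, with overwhelming probability, *whatever the objective function* (Corollary 3.2). For coordinate polling the probability bound is sharp up to factors polynomial in the budget (Proposition 3.3).
- Step doubling could help only by making the step grow back to a large multiple of its smallest earlier value. For coordinate polling with sufficient decrease on smooth strongly convex functions, and a bounded initial gradient, we show that this multiple is $O(n^\nu)$ with $\nu<1/2$, which is too small (Theorem 3.4). Random polling is treated in Theorem 3.6.
- With the polling, step updates and radii of the implementation in [3], and on a class of sparse, weakly coupled functions, independent searches do not merge (Theorem 4.3), whereas searches on a common mesh all merge after logarithmically many halvings (Theorem 4.4).

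In [3], following Torczon [10], the mesh serves to drive the step size to zero. Our results give it a second role: in high dimension, it can decide whether any merging occurs.

Section 2 specifies the algorithm. Independent starting points are analysed in Section 3 and common meshes in Section 4. Section 5 collects some remarks and the cases that we leave open.

## 2. GLODS and its isolated searches.

The norm $\|\cdot\|$ is Euclidean, and $f_\Omega$ equals $f$ in $\Omega$ and $+\infty$ elsewhere. Fix an initial step $\alpha_0>0$ and write $\Delta_j=2^{-j}\alpha_0$. The other parameters are an expansion factor $\gamma\in\{1,2\}$, a radius factor $\lambda\ge1$, a final level $J$, and a constant $c\ge0$. The case $c=0$ is simple decrease, and $c>0$ corresponds to the forcing function $ct^2$.

We consider two kinds of poll sets. *Coordinate polling* uses the vectors $\pm e_i$, in one fixed order. *Random polling* uses the columns of a Haar orthogonal matrix and their negatives, drawn independently at each iteration of each search. The implementation in [3] has coordinate polling, $\gamma=2$, $\lambda=1$ and $c=0$.

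Each stored point $y$ has a step $\alpha_y$ and a radius $r_y$, and is active or inactive. A trial point $z$ with $f_\Omega(z)<+\infty$ is *comparable* with $y$ if $\|z-y\|\le r_y$. In that case,

- $z$ *beats* $y$ if $f(z)<f(y)-c\alpha_y^2$;
- $y$ *dominates* $z$ if $f(y)\le f(z)-c\alpha_y^2$.

Submitting $z$ deactivates every point that it beats. The point $z$ is stored in three cases: it is comparable with no point; it beats a point that was active; or $c=0$, it beats some point, and no point dominates it. When stored, it is active if and only if no point dominates it.

ALGORITHM 2.1 (**GLODS with $N$ starting points**).

**Initialization.** Submit points $X_1,\dots,X_N$ with finite values of $f_\Omega$. Those stored receive the step $\alpha_0$ and the radius $\lambda\alpha_0$.

**While** some active point has step at least $\Delta_J$:

1. **Selection:** Choose such a point $x$, by any rule, and let $\alpha$ be its step.
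2. **Poll step:** Submit the points $x+\alpha d$ in order, stopping as soon as $x$ is deactivated or a new active point is stored. A stored poll point receives the step $\gamma\alpha$ and the radius $\lambda\gamma\alpha$ if it is active, and $\alpha$ and $\lambda\alpha$ otherwise.
3. **Step size update:** If $x$ is still active and nothing was stored, halve the step of $x$ and keep its radius.

One convention is needed. Algorithm 2.2 of [3] skips a trial point that is already stored, while the proof of Theorem 3.11 there takes every poll point to be compared with its center. We follow the proof: such a point is compared like any other, but is not stored a second time.

When $c=0$, a comparable pair always results in beating or domination. Hence, of two simultaneously active points, the later is not comparable with the earlier. Also, the earliest stored point of least value is always active (compare [3, Proposition 3.1]).

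Search $p$ consists of $X_p$ and of all poll points descending from it. It *ends* when it has no active point. A *contact* occurs when a trial point of one search is comparable with a stored point of another.

The *isolated search* from $X$ is the usual direct search, with $x_0=X$ and initial step $\alpha_0$. At iteration $k$, it moves to the first poll point satisfying $f_\Omega(x_k+\alpha_kd)<f(x_k)-c\alpha_k^2$ and sets $\alpha_{k+1}=\gamma\alpha_k$. If there is none, it stays at $x_k$ and sets $\alpha_{k+1}=\alpha_k/2$.

LEMMA 2.1. *(a) Up to the first contact, each search generates the trial points of its isolated search. Its stored points are the iterates, and only the last one is active.*

*(b) If $c=0$ and polling is coordinate, each search passes through the iterates and steps of its isolated search until it ends, whether or not contacts occur.*

*Proof.* A poll point is always comparable with its center, since the radius is at least the step.

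In (a), a poll point that does not beat the center beats no active point, and for $c=0$ it is dominated by the center. It is therefore not stored. A poll point that beats the center is lower than all earlier points of its search, so it is stored as active.

In (b), a poll point that is not lower than the center is dominated and cannot become active. Storing it as inactive can only cause the same poll to be repeated. The first poll point lower than the center deactivates the center, and then either becomes active or ends the search. □

Thus a run without contacts is pure multistart, and keeps $N$ active points.

We define the *resolution* $h(y)$ of an iterate $y$ as the minimum of $\alpha_0$ and the lengths of the moves that led to $y$. If $y$ is created at iteration $k$, then $h(y)=h_k:=\min_{l\le k}\alpha_l$. Indeed, an unsuccessful iteration is always followed by a smaller step.

Several results use the following assumption, under which the constraint never changes the outcome of a poll.

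ASSUMPTION 2.1. *The function $f$ is real valued, and $\Omega$ contains $\{x:f(x)\le f(X_p)\}$ for every $p$.*

If, in addition, $\nabla f$ is $L$-Lipschitz, an unsuccessful iteration satisfies the standard bound [8]

$$|\nabla f(x_k)^\top d|\le (L/2+c)\,\alpha_k\quad\text{for every poll direction }d.\tag{2.1}$$

## 3. Independent starting points.

ASSUMPTION 3.1. *The points $X_1,\dots,X_N$ are independent, and each $X_p/\alpha_0$ is uniformly distributed modulo $\mathbb Z^n$.*

This holds for uniform sampling in a box whose side lengths are multiples of $\alpha_0$. Let $U$ be uniform in $[-1/2,1/2]^n$ and put $v_n(\omega)=\mathbb P(\|U\|\le\omega)$. The volume of a ball gives

$$v_n(\omega)\le\frac{\pi^{n/2}\omega^n}{\Gamma(n/2+1)}\le\Big(\frac{2\pi e\,\omega^2}{n}\Big)^{n/2}.\tag{3.1}$$

The variables $U_i^2$ lie in $[0,1/4]$ and have mean $1/12$. By Hoeffding's inequality,

$$v_n\big(\sqrt{n(1/12-t)}\big)\le e^{-32nt^2},\qquad v_n\big(\sqrt{n(1/12+t)}\big)\ge1-e^{-32nt^2}\tag{3.2}$$

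for $0<t<1/12$.

### 3.1. Arbitrary objective functions.

Let $T$ be a budget of trial points, counting starting points and infeasible points. Consider the first $T$ trial points of each isolated search. For $\omega\ge1$, let $E(\omega)$ be the event that, among these, there are a trial point $z$ of one search and an iterate $y$ of another with

$$h(y)\ge\Delta_J\quad\text{and}\quad\|z-y\|\le\omega\,h(y).$$

By Lemma 2.1(a), if all these iterates have radii $r_y\le\omega h(y)$, then a contact within the budget implies $E(\omega)$.

THEOREM 3.1. *Let Assumption 3.1 hold and let $f$ be any measurable function. For $\gamma\in\{1,2\}$, $c\ge0$ and $\omega\ge1$,*

$$\mathbb P(E(\omega))\le\begin{cases}N^2T(J+1)\,v_n(\omega)&\text{for coordinate polling},\\ N^2T\big(v_n(\omega)+2nT\,e^{-n/(8\omega^2)}\big)&\text{for random polling}.\end{cases}$$

*Proof.* Fix $p\ne q$ and $t\le T$, and let $z$ be the $t$-th trial point of isolated search $q$. It is independent of isolated search $p$, so we may condition on it. For each $j\ge0$, the vector $(z-X_p)/\Delta_j$ is uniform modulo $\mathbb Z^n$. Hence

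$$\mathbb P\big(\operatorname{dist}(z,X_p+\Delta_j\mathbb Z^n)\le\omega\Delta_j\big)=v_n(\omega).\tag{3.3}$$

With coordinate polling, an iterate of resolution $\Delta_j$ belongs to $X_p+\Delta_j\mathbb Z^n$. Summing (3.3) over $j\le J$, $t$, $p$ and $q$ proves the first bound.

With random polling, we use the spherical cap estimate [1, Lemma 2.2]: if $d$ is uniform on the unit sphere, $u$ is fixed and $0\le s<1$, then

$$\mathbb P(d^\top u>s\|u\|)\le e^{-ns^2/2}.\tag{3.4}$$

Apply (3.3) with $j=0$, and (3.4) with $s=1/(2\omega)$. Outside an event of probability at most $v_n(\omega)+2nTe^{-n/(8\omega^2)}$, we have $\|z-X_p\|>\omega\alpha_0$, and

$$d^\top(z-x_k)\le\|z-x_k\|/(2\omega)$$

for all directions of the first $T$ iterations of search $p$.

We show by induction that $\|z-y\|>\omega h(y)$ then holds for the iterates $y$ of these iterations. Let $y'=y+\alpha d$ be the next iterate, so that $h(y')=\min\{h(y),\alpha\}$. With $R=\|z-y\|$ and $R'=\|z-y'\|$,

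$$R'^2\ge R^2+\alpha^2-\alpha R/\omega.$$

If $R\le\omega\alpha$, this gives $R'\ge R>\omega h(y')$. If $R>\omega\alpha$, it gives

$$R'^2-\omega^2\alpha^2\ge(R-\omega\alpha)(R+\omega\alpha-\alpha/\omega)>0,$$

and again $R'>\omega h(y')$. Summing over $t$, $p$ and $q$ completes the proof. □

The use of near orthogonality, independently of $f$, in the second part is in the spirit of [6].

COROLLARY 3.2. *Let Assumption 3.1 hold and $\gamma=1$. For every measurable $f$ and every selection rule, the probability of a contact within $T$ trial points is at most the bound of Theorem 3.1 with $\omega=\lambda$. In particular, for $\lambda=1$ and $N,T,J$ polynomial in $n$, it is at most $n^{-n/2+o(n)}$ for coordinate polling and $e^{-n/8+o(n)}$ for random polling.*

*Proof.* The steps never increase, so $r_y=\lambda h(y)$. The last statement follows from (3.1). □

For example, take $\Omega=[0,1]^{60}$, coordinate polling, $\alpha_0=\lambda=\gamma=1$, and the tolerance $10^{-8}$, so that $J=26$. With $100$ uniform starts and $10^7$ trial points, the probability of a single contact is below $10^{-5}$, for every objective function.

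### 3.2. The size of the comparison radius.

By (3.2), for coordinate polling and polynomial budgets, the probability in Corollary 3.2 remains exponentially small whenever $\lambda\le(1-\epsilon)\sqrt{n/12}$, for fixed $\epsilon>0$. We now show that this cannot be improved, and that a factor of order $\sqrt n$ suffices on well conditioned problems.

ASSUMPTION 3.2. *The function $f$ is $\mu$-strongly convex on $\mathbb R^n$, with $L$-Lipschitz gradient and minimizer $x^*$. We write $\kappa=L/\mu$ and $M=2(L+c)$.*

PROPOSITION 3.3. *Consider coordinate polling with $c=0$, under Assumption 2.1.*

*(a) Let $f(x)=\|x\|^2$ and $\alpha_0=\gamma=1$. Let $X_1,X_2$ be independent and uniform in $[-1/2,1/2]^n$, and let the first search be selected whenever possible. Then one of the two searches ends with probability at least $v_n(\lambda-\sqrt n\,\Delta_J/2)$.*

*(b) If Assumption 3.2 holds and $\lambda\ge\kappa\sqrt n$, the algorithm stops with exactly one active point, for any starting points.*

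*Proof.* (a) Suppose that neither search has ended when the step of the first falls below $\Delta_J$. Its active point $u$ satisfies $\|u\|\le\sqrt n\,\Delta_J/2$, and $X_2$ is still active with radius $\lambda$. If $\|X_2\|\le\lambda-\sqrt n\,\Delta_J/2$, the later of these two points is comparable with the earlier, which is impossible. (If $u$ is the earlier, then $u=X_1$ and its radius is also $\lambda$.)

(b) By (2.1), each final active point is within $\kappa\sqrt n\,\Delta_J/2$ of $x^*$. Its radius is at least $\lambda\Delta_J$. Any two such points would thus be comparable. □

Part (a) matches Corollary 3.2 up to the factor $N^2T(J+1)$ and the term $\sqrt n\,\Delta_J/2$. For $\lambda\ge(1+\epsilon)\sqrt{n/12}$ and $\Delta_J\le\epsilon/4$, the probability in (a) tends to one.

### 3.3. Doubling the step size.

When $\gamma=2$, the radius can exceed the resolution. By Theorem 3.1, coordinate searches can profit from this only if the ratio reaches the order $\sqrt n$. The classical estimates, namely (2.1) and strong convexity, bound the ratio by exactly this order, and so decide nothing. The next theorem gains a power of $n$. Its proof adapts the hole-filling technique of Widman [12] to the levels of the step size.

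THEOREM 3.4. *Let Assumptions 2.1 and 3.2 hold, with coordinate polling, $\gamma=2$ and $c>0$. There are $C\ge1$ and $\nu\in(0,1/2)$, depending only on $\mu$, $L$ and $c$, with the following property. If $\|\nabla f(X)\|_\infty\le BL\alpha_0$ for some $B\ge1$, then every successful iteration of the isolated search from $X$ satisfies*

$$\alpha_k\le CBn^\nu h_k.$$

*Proof.* At the cost of a factor two, we assume that $B$ is a power of two. We first claim that

$$\|\nabla f(x_t)\|_\infty\le M\alpha_t\tag{3.5}$$

whenever some iteration before $t$ was unsuccessful, or $\alpha_t\ge B\alpha_0$. Immediately after an unsuccessful iteration, this follows from (2.1). A successful iteration preserves (3.5), since it increases the left side by at most $L\alpha_t$ and doubles the step. Before the first unsuccessful iteration, the left side is at most $BL\alpha_0+L\alpha_t$. This proves the claim.

Fix a successful iteration $k$. We may assume that $\alpha_k=2^KBh_k$ with $K\ge1$. For $0\le l\le K$, put $b_l=2^lBh_k$, and let $t_l$ be the last iteration up to $k$ with step $b_l$. The step takes the value $h_k$ and changes by factors of two. Therefore these iterations exist, $t_0<\dots<t_K=k$, and all steps from $t_l$ to $k$ are at least $b_l$.

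Inequality (3.5) holds at each $t_l$. Indeed, if no earlier iteration was unsuccessful, then $h_k=\alpha_0$ and $b_l\ge B\alpha_0$.

Set $y_l=x_{t_l}$ and $D_l=f(y_l)-f(x_{k+1})$. The sequence $D_l$ is decreasing, and

$$D_K>c\,4^Kb_0^2,\qquad D_0\le\frac{\|\nabla f(y_0)\|^2}{2\mu}\le\frac{nM^2b_0^2}{2\mu}.\tag{3.6}$$

Let $m$ be the least integer with $2^m\ge4M/\mu$. For $l+m\le K$, write

$$w=y_{l+m}-y_l,\qquad v=x_{k+1}-y_{l+m}.$$

The moves that make up $w$ have lengths at least $b_l$, so sufficient decrease gives $D_l-D_{l+m}\ge c\,b_l\|w\|_1$. From $f(y_{l+m})\le f(y_l)$, strong convexity and (3.5),

$$\frac\mu2\|w\|^2\le-\nabla f(y_l)^\top w\le Mb_l\|w\|_1\le\frac Mc\,(D_l-D_{l+m}).\tag{3.7}$$

On the other hand, $v\in b_{l+m}\mathbb Z^n$. Hence $\|v\|_1\le\|v\|^2/b_{l+m}$, and so $Mb_l\|v\|_1\le\mu\|v\|^2/4$. We use strong convexity at $y_{l+m}$, and compare the gradient there with the gradient at $y_l$:

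$$\begin{aligned}D_{l+m}&\le-\nabla f(y_{l+m})^\top v-\frac\mu2\|v\|^2\\&\le Mb_l\|v\|_1+L\|w\|\|v\|-\frac\mu2\|v\|^2\\&\le L\|w\|\|v\|-\frac\mu4\|v\|^2\;\le\;\frac{L^2}{\mu}\|w\|^2.\end{aligned}$$

Together with (3.7), this gives $D_{l+m}\le A(D_l-D_{l+m})$, where $A=2L^2M/(\mu^2c)$. Thus $D_{l+m}\le\theta D_l$ with $\theta=A/(1+A)<1$, and $D_K\le\theta^{K/m-1}D_0$.

Put $\sigma=m^{-1}\log_2(1/\theta)>0$. By (3.6),

$$2^{(2+\sigma)K}\le\frac{nM^2}{2\mu c\,\theta}.$$

The result follows with $\nu=1/(2+\sigma)$. □

COROLLARY 3.5. *In the setting of Theorem 3.4, let Assumption 3.1 hold and $\lambda=1$. For every $B\ge1$, the probability of a contact within $T$ trial points is at most*

$$N^2T(J+1)\big(8\pi e\,C^2B^2\,n^{2\nu-1}\big)^{n/2}+\mathbb P\Big(\max_p\|\nabla f(X_p)\|_\infty>BL\alpha_0\Big).$$

*Proof.* If the gradient bound holds for all $p$, every radius is at most $2CBn^\nu$ times the resolution. Apply Theorem 3.1 and (3.1). □

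For instance, let $f$ be quadratic and let the starts be uniform in the cube of side $\alpha_0$ centered at $x^*$. Hoeffding's inequality bounds the last term by $2nNe^{-2B^2}$. With $B=\log n$, fixed $\mu,L,c$ and polynomial $N,T,J$, both terms tend to zero.

For random polling, no forcing function is needed.

THEOREM 3.6. *Let Assumptions 2.1, 3.1 and 3.2 hold, with random polling, $\gamma=2$, $\lambda=1$ and $c\ge0$. Suppose that $\|X_p-x^*\|\le\sqrt n\,\alpha_0$ for all $p$, and put $\omega^2=2M\sqrt{\kappa n}/\mu$. The probability of a contact within $T$ trial points is at most*

$$N^2T\,v_n(\omega)+4nN^2T^2\exp\Big(-\frac{\mu\sqrt n}{16M\sqrt\kappa}\Big).$$

*Proof.* Fix an iteration $k$ of an isolated search, and let $l$ be the first iteration with step $h_k$. Either $l=0$, or iteration $l-1$ was unsuccessful with step $2h_k$. In both cases $\|\nabla f(x_l)\|\le\sqrt n\,Mh_k$. Since

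$$\|\nabla f(x_k)\|^2\le2L\big(f(x_k)-f(x^*)\big)\le2L\big(f(x_l)-f(x^*)\big)\le\kappa\|\nabla f(x_l)\|^2,$$

we obtain $\|\nabla f(x_k)\|\le\sqrt{\kappa n}\,Mh_k$.

By (3.4), outside an event of probability at most $2nNTe^{-n/(8\omega^2)}$, all directions of the first $T$ iterations of all searches satisfy

$$-\nabla f(x_k)^\top d\le\|\nabla f(x_k)\|/(2\omega).$$

By strong convexity, a success along $d$ requires $\mu\alpha_k/2<-\nabla f(x_k)^\top d$. The new radius is then

$$2\alpha_k\le\frac{2\sqrt{\kappa n}\,M}{\mu\omega}\,h_k=\omega h_k,$$

and Theorem 3.1 applies. □

## 4. Starting points on a common mesh.

Throughout this section we use coordinate polling, $\gamma=2$, $\lambda=1$ and $c=0$, and Assumption 2.1 is in force.

*Phase $j$* of an isolated search runs from its first iteration with step $\Delta_j$ to its first unsuccessful iteration with that step. It is finite, because its iterates lie in a translate of $\Delta_j\mathbb Z^n$ and $\Omega$ is compact. Let $u_j$ be its last iterate. Points are not stored twice, so by Lemma 2.1(b), *searches that complete phase $j$ in Algorithm 2.1 have distinct points $u_j$.*

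ASSUMPTION 4.1. *All starting points lie in $\xi+\Delta_\ell\mathbb Z^n$, where $\ell\ge0$ is fixed and $\xi$ is uniform in $[0,\alpha_0)^n$. Their number and positions are otherwise arbitrary.*

Examples are any sample rounded to this mesh, and finitely many levels of the $2^n$-Centers strategy of [3] in a randomly shifted cube of side $\alpha_0$. Random shifts are also used in [5], to make independent runs of an algorithm return identical outputs.

### 4.1. Quadratic functions.

A first bound follows by counting the mesh points at which a poll fails. Domokos, Lángi and Szabó [4] count the equilibria of discretized surfaces in the same way.

PROPOSITION 4.1. *Let $f$ be quadratic with positive definite Hessian $H$, and let Assumption 4.1 hold. For $j\ge\ell$, the expected number of searches that complete phase $j$ is at most $\prod_iH_{ii}/\det H$.*

*Proof.* The points $u_j$ lie in $\xi+\Delta_j\mathbb Z^n$ and in the set

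$$\{x:|(H(x-x^*))_i|\le H_{ii}\Delta_j/2,\ i=1,\dots,n\}.$$

The expected number of mesh points in this set is its volume divided by $\Delta_j^n$. □

For diagonal $H$ the bound equals one. However, it is exponential in $n$ for a tridiagonal matrix with unit diagonal and any fixed nonzero off-diagonal entry. To go further, we need to follow the searches from one phase to the next.

### 4.2. Weakly coupled functions.

ASSUMPTION 4.2. *The function $f$ is continuously differentiable, and there are $x^*\in\mathbb R^n$, weights $a_i>0$ and $\delta\in[0,1/4]$ such that*

$$|\partial_if(x)-a_i(x_i-x_i^*)|\le\delta a_i\|x-x^*\|_\infty\quad\text{for all }x\text{ and }i.$$

This covers the quadratics with $H_{ii}>0$ and $\sum_{l\ne i}|H_{il}|\le\delta H_{ii}$. Put $b=1/(2(1-\delta))\in[1/2,2/3]$.

In phase $j$, we use the scaled variable $z=(x-x^*)/\Delta_j$. A *move of length $s$* changes one coordinate $z_i$ to $z_i'=z_i+\varsigma s$, with $\varsigma=\pm1$ and $s\in\{1,2,4,\dots\}$. Integrating $\partial_if$ along the move gives

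$$\frac{f(x')-f(x)}{a_i\Delta_j^2\,s}=\varsigma z_i+\frac s2+e=\varsigma z_i'-\frac s2+e,\qquad|e|\le\delta\max\{\|z\|_\infty,|z_i'|\}.\tag{4.1}$$

We call the move *improving* if it decreases $f$.

LEMMA 4.2. *Let Assumption 4.2 hold.*

*(a) At the end of each phase, $\|z\|_\infty\le b$.*

*(b) If $\|z\|_\infty\le2b$, every improving move has length one or two and preserves this inequality.*

*In particular, $\|z\|_\infty\le2b$ throughout every phase $j\ge1$.*

*Proof.* (a) Suppose that $|z_i|=\|z\|_\infty>b$. For the unit move toward zero, $|z_i'|\le|z_i|$, and (4.1) is at most $1/2-(1-\delta)|z_i|<0$. The poll would then succeed.

(b) Suppose that an improving move has $|z_i'|>2b$. Then $\varsigma z_i'=|z_i'|$, and (4.1) gives $|z_i'|<sb$. Thus $s>2$, and so $s\ge4$. But $s-2b\le|z_i'|<sb$ implies $s<2b/(1-b)\le4$, a contradiction. Hence $|z_i'|\le2b$, and $s\le4b<4$. □

We first record what happens on these functions without a common mesh. No budget is imposed here.

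THEOREM 4.3. *Let Assumptions 3.1 and 4.2 hold, with $\|X_p-x^*\|_\infty\le\alpha_0$ for all $p$. The probability that a contact occurs at any time during the run is at most*

$$7nN^3(J+1)^2\,(2466/n)^{n/2}.$$

*Proof.* Lemma 4.2(b) now applies in phase $0$ as well. An iterate created in phase $j$ therefore has resolution $\Delta_j$ and radius at most $4\Delta_j$.

During a phase, each coordinate takes at most three values, so there are at most $3^n$ iterates. Each is polled at most three times, with steps $4\Delta_j$, $2\Delta_j$ and $\Delta_j$. The first contact, if any, thus occurs within

$$T=7nN3^n(J+1)$$

trial points. Apply Theorem 3.1 with $\omega=4$, and note that $v_n(4)\le(274/n)^{n/2}$ by (3.1). □

The bound tends to zero even when $N$ and $J$ are as large as $n^{n/11}$.

### 4.3. Coalescence.

ASSUMPTION 4.3. *There is a graph $G$ on $\{1,\dots,n\}$, with degrees at most $g$, such that each $\partial_if$ depends only on $x_i$ and on the variables adjacent to $i$. Assumption 4.2 holds with $\delta\le1/(24g+17)$.*

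The next proof shows that a disagreement between two searches can persist only along a path of near ties. This is a form of the disagreement percolation of van den Berg and Maes [11].

THEOREM 4.4. *Let Assumptions 4.1 and 4.3 hold, and let $m\ge1$. With probability at least $1-n2^{-m}$, all isolated searches have the same point $u_{\ell+m}$. On this event, at most one search of Algorithm 2.1 completes phase $\ell+m$. If $J\ge\ell+m$, the algorithm then stops with exactly one active point, for every $N$ and every selection rule.*

*Proof.* We may take $\delta=1/(24g+17)$. Put

$$\eta=\frac{\delta}{1-\delta}=\frac1{8(3g+2)},$$

so that $b=(1+\eta)/2$ and $2b\delta=\eta$.

Let $w_{ij}\in[-1/2,1/2)$ be congruent to $(\xi_i-x_i^*)/\Delta_j$ modulo one. In phase $j\ge\ell$, every search has $z_i\equiv w_{ij}$ modulo one. Call the pair $(i,j)$ *tied* if $|w_{ij}|\ge1/2-\eta$.

If $(i,j)$ is not tied, all other numbers congruent to $w_{ij}$ exceed $b$ in absolute value. By Lemma 4.2(a), every search then ends phase $j$ with $z_i=w_{ij}$.

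*Step 1: regular coordinates.* Fix $j>\ell$. Call $i$ *regular* if neither $(i,j-1)$ nor $(i,j)$ is tied. Every search starts phase $j$ with the same value $z_i=2w_{i,j-1}$ in such a coordinate. There are two possibilities:

- $z_i=w_{ij}$, and then $|z_i|<1/2-\eta$;
- $z_i=w_{ij}\pm1$, and then $1/2+\eta<|z_i|<1-2\eta$.

By Lemma 4.2(b), only moves that stay in $\{\|z\|_\infty\le2b\}$ can be improving, and for these $|e|\le\eta$ in (4.1). In the first case, no move in coordinate $i$ is improving. In the second, exactly one is, namely the unit move to $w_{ij}$. The improving moves of a regular coordinate are therefore determined by its own value.

*Step 2: locality.* List the moves of length two in poll order, followed by the moves of length one in poll order. We claim that, in phase $j$, a search always makes the first improving move on this list, and that the phase ends when there is none. Indeed, polls with step $4\Delta_j$ always fail. Every poll with step $\Delta_j$, including the first, immediately follows a failed poll with step $2\Delta_j$ at the same point. This proves the claim.

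Let $\mathcal R$ be the set of regular coordinates, and let $\mathcal C$ be a connected component of the subgraph of $G$ induced by the others. All neighbours of $\mathcal C$ lie in $\mathcal C\cup\mathcal R$. By Step 1 and Assumption 4.3, whether a move in $\mathcal C\cup\mathcal R$ is improving depends only on the coordinates in $\mathcal C\cup\mathcal R$.

Each move made in $\mathcal C\cup\mathcal R$ is the first improving one among the moves of this set, and none remains when the phase ends. Hence the sequence of these moves is determined by the initial values in $\mathcal C\cup\mathcal R$. Those in $\mathcal R$ are common to all searches. It follows that *two searches that agree on $\mathcal C$ at the start of phase $j$ agree on $\mathcal C$ at its end.*

*Step 3: a path of ties.* Declare distinct pairs $(i,j)$ and $(i',j')$ adjacent if $|j-j'|\le1$ and $i,i'$ are equal or adjacent in $G$. Each pair has at most $3g+2$ neighbours.

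Suppose that two searches differ in coordinate $i$ at the end of phase $j>\ell$. Then $(i,j)$ is tied. By Step 2, the component $\mathcal C$ containing $i$ also contains a coordinate $i'$ in which they differ at the end of phase $j-1$, and so $(i',j-1)$ is tied. Every coordinate of $\mathcal C$ is tied at level $j-1$ or $j$. Thus a path of tied pairs joins $(i,j)$ to $(i',j-1)$.

Repeating this argument, a disagreement at the end of phase $\ell+m$ produces a path of tied pairs from level $\ell+m$ to level $\ell$. In particular, there is a self-avoiding path of $m+1$ tied pairs that starts at level $\ell$. There are at most $n(3g+2)^m$ candidates for this path.

*Step 4: the probability of a path.* We claim that all pairs of a given finite set $F$ are tied with probability at most $(4\eta)^{|F|}$. Different coordinates are independent, so it suffices to consider one coordinate $i$.

Let $\beta_1,\beta_2,\dots$ be the binary digits of the fractional part of $(\xi_i-x_i^*)/\alpha_0$. The bits $\epsilon_t=\beta_t+\beta_{t+1}\bmod2$ are independent and uniform. Choose the integer $r\ge3$ with $2^{-r-1}\le\eta<2^{-r}$.

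If $(i,j)$ is tied, then almost surely $\beta_{j+1}\cdots\beta_{j+r}$ is $10\cdots0$ or $01\cdots1$. Equivalently,

$$(\epsilon_{j+1},\dots,\epsilon_{j+r-1})=(1,0,\dots,0).$$

This event has probability $2^{1-r}\le4\eta$. Two such events with overlapping windows are incompatible, and events with disjoint windows are independent. This proves the claim.

The probability of a disagreement at the end of phase $\ell+m$ is therefore at most

$$n(3g+2)^m(4\eta)^{m+1}\le n2^{-m}.$$

Finally, searches that complete phase $\ell+m$ in Algorithm 2.1 have distinct points $u_{\ell+m}$, so there is at most one. When the algorithm stops, every search that has not ended has completed phase $J$, and at least one point is active. □

Theorems 4.3 and 4.4 apply to the same functions and the same algorithm. Take $N$ independent uniform points in a cube of side $\alpha_0$ that contains $x^*$. For large $n$ and $N,J\le n^{n/11}$, all $N$ searches survive with overwhelming probability. Round the same points to a randomly shifted mesh of size $\Delta_\ell$. Then, with probability at least $1-\epsilon$, only one search gets beyond phase $\ell+\lceil\log_2(n/\epsilon)\rceil$.

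## 5. Conclusions.

We have shown that a Euclidean comparison radius equal to the step size does not merge independently started searches in high dimension. Without step expansion, this holds for every objective function. With doubling, it holds in the strongly convex and weakly coupled settings described above. For coordinate polling with simple decrease, two remedies are provably effective: a radius factor $\kappa\sqrt n$ on strongly convex functions, and a common mesh on sparse, weakly coupled ones.

The negative results are not informative in the dimensions tested in [3], and those for doubling require a large $n$. We have not treated complete polling or search steps after the initialization.

Two questions remain open. The first is whether Theorem 3.4 holds for $c=0$; our proof uses the forcing function to obtain (3.7). The second is whether Theorem 4.4 extends to dense Hessians under diagonal dominance alone.
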